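\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcl}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Unweighted convex clustering does not separate distant balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex clustering replaces the constraint in $K$-means by a convex penalty on the cluster representatives. Dunlap and Mourrat showed that the usual penalty, the sum of norms, cannot separate two nearby balls. We prove an impossibility theorem for all convex penalties that are homogeneous and invariant under relabelings and translations, and for balls that are arbitrarily far apart. In each dimension $d\ge2$ and for each $r$, we construct a family of unit balls whose centers are at least $2r$ apart. Any such penalty that can separate two balls at distance $2r$, in every orientation, fails on a rotated copy of this family for every value of the tuning parameter. For rotation-invariant penalties, homogeneity can be replaced by the requirement that the output be a hierarchy. There is no such obstruction in dimension one. We also show that the data-dependent weights $|x-x'|^{-\alpha}$ remove the obstruction if $\alpha>d-1$, and do not if $\alpha<d-1$.
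\end{abstract}

\section{Introduction}

\subsection{Clustering with a convex penalty}

Many clustering methods attach to each datapoint $x_n\in\R^d$ a representative $y_n\in\R^d$, and place two datapoints in the same cluster when their representatives agree. We view $x=(x_1,\ldots,x_N)$ and $y=(y_1,\ldots,y_N)$ as elements of $(\R^d)^N$, with
\[
\la x,y\ra:=\frac1N\sum_{n=1}^N x_n\cdot y_n,\qquad \|x\|^2:=\la x,x\ra .
\]
The $K$-means method minimizes $\|y-x\|$ over the vectors $y$ with at most $K$ distinct entries. Convex clustering drops this constraint and minimizes
\begin{equation}\label{e.J}
y\mapsto \tfrac12\|y-x\|^2+\lambda\Phi(y),
\end{equation}
where $\Phi$ is convex and $\lambda\ge0$. The standard choice, due to \cite{PDSD,HJBV,LOL}, is the sum-of-norms (SON) penalty $\Phi(y)=\frac1{2N^2}\sum_{m,n}|y_m-y_n|$. The number of clusters does not appear in \eqref{e.J}. One fixes a single penalty and hopes that the right partition, whatever its size, occurs for some $\lambda$. For the SON penalty, the partitions obtained for different $\lambda$ are moreover nested \cite{CGR}.

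Sufficient conditions for the success of SON clustering were given in \cite{ZXLY,PDJB,STY}. For $K$ clusters of unit radius and equal size, they show that a separation of order $K$ is enough. In the other direction, Dunlap and Mourrat \cite{DM} proved that for $d\ge2$ the method does not separate two disjoint unit balls whose centers are closer than a certain constant, which is less than $2\sqrt2$. Further restrictions on the shapes of the clusters were found in \cite{NM}. These negative results use the explicit form of the SON penalty, and so leave open the possibility that a better convex function would find all well-separated clusters. Our goal is to rule this out for the following class.

\begin{defn}
A \emph{penalty} is a convex function $\Phi\colon(\R^d)^N\to\R$ that is unchanged when the entries of its argument are permuted, or are all translated by the same vector.
\begin{enumerate}
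\item It is \emph{homogeneous} if $\Phi(ty)=t\Phi(y)$ for all $t\ge0$.
\item It is \emph{agglomerative} if $\Phi(y)>\Phi(0)$ for every nonconstant $y$ and if, for every dataset, two entries of the minimizer of \eqref{e.J} that agree for some $\lambda$ also agree for all larger $\lambda$.
\end{enumerate}
\end{defn}

A penalty is thus a function of the representatives alone, which is the meaning of ``unweighted'' in the title. Homogeneity ensures that the family of partitions does not depend on the unit of length. Homogeneity of degree $p>1$ is covered as well, since each minimizer for $\Phi$ is then a minimizer for $\Phi^{1/p}$. The class contains the SON penalty with any norm on $\R^d$, its analogues over triples or larger tuples, every symmetric norm of the list of pairwise distances, and the nuclear norm of the centered matrix $y$. We do not ask that $\Phi$ be efficiently computable. In fact, for each fixed $K$, there is a homogeneous penalty that solves the $K$-means problem exactly (Proposition~\ref{p.kmeans}).

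\subsection{The stochastic ball model}

A \emph{ball model} $\mcl M$ is the law of a random variable $Q$ whose support $\mcl Q\subset\R^d$ is finite and has at least two points. We call the elements of $\mcl Q$ \emph{centers}. The model is \emph{$r$-separated} if distinct centers are at distance at least $2r$, and \emph{balanced} if $Q$ is uniform on $\mcl Q$. A sample from $\mcl M$ is
\[
x_n=Q_n+U_n,\qquad 1\le n\le N,
\]
where the $Q_n$ are copies of $Q$, the $U_n$ are uniform on the unit ball, and all these variables are independent. An event holds \emph{with high probability} if its probability converges to $1$ as $N\to\infty$.

\begin{defn}
A penalty \emph{resolves} a sample if, for some $\lambda\ge0$, the minimizer of \eqref{e.J} is nonconstant and has the form $y_n=u(Q_n)$ for a map $u\colon\mcl Q\to\R^d$. It \emph{recovers} the sample if $u$ can be taken injective. We write $\mathsf P_N(\Phi,\mcl M)$ for the probability that $\Phi$ resolves a sample of size $N$ from $\mcl M$.
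\end{defn}

If a sample is not resolved, then for every $\lambda$ the method either breaks one of the balls or returns a single cluster. Let $\e_1,\ldots,\e_d$ be the standard basis, and let $\mcl T_r$ be the balanced model with the two centers $\pm r\e_1$. This is the model studied in \cite{DM}. Our main result is the following.

\begin{thm}\label{t.main}
For every $d\ge2$, there is a constant $C<\infty$ with the following property. For every $r\ge2$, there is a balanced $r$-separated model $\mcl S_r$, with at most $\exp(Cr^2\log^2r)$ balls, such that
\begin{equation}\label{e.main}
\lim_{N\to\infty}\ \sup_{\Phi}\ \inf_{O\in\mathrm O(d)}\ \min\bigl\{\mathsf P_N(\Phi,O\mcl T_r),\ \mathsf P_N(\Phi,O\mcl S_r)\bigr\}=0,
\end{equation}
where the supremum is over all homogeneous penalties on $(\R^d)^N$. If $\mcl S_r$ is not required to be balanced, then $Cr^{3d}$ balls suffice.
\end{thm}

The penalty in \eqref{e.main} may depend on $N$, $d$ and $r$, and may be designed for these two models. The parameter $\lambda$ may be chosen with knowledge of the true labels. Even so, the penalty fails on one of the two models. In particular, a homogeneous penalty can recover all balanced $r$-separated models with at most $K$ balls only if, for large $K$,
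\begin{equation}\label{e.rate}
r\ge c\,\frac{\sqrt{\log K}}{\log\log K},
\end{equation}
with $c=c(d)>0$. For arbitrary proportions, it needs $r\ge cK^{1/(3d)}$.

Giving up homogeneity does not help if one wants the output to be a tree.

\begin{thm}\label{t.tree}
With the same models, \eqref{e.main} also holds when the supremum is over all agglomerative penalties that are invariant under $\mathrm O(d)$.
\end{thm}

Section~\ref{s.examples} explains the role of the hypotheses. In dimension one, the SON penalty recovers every balanced model of disjoint closed balls. In any dimension, a homogeneous penalty can reproduce $K$-means for one value of $K$, so the obstruction comes from asking one penalty to serve two values of $K$. A penalty that is neither homogeneous nor agglomerative can evade the obstruction by encoding different values of $K$ at different length scales.

These theorems are in the spirit of Kleinberg's impossibility theorem \cite{Kl}, but do not follow from it. Indeed, the analogues of his axioms are compatible for methods that return a hierarchy \cite{KDGT}, and single linkage recovers every model above. Lower bounds over a whole class of convex penalties are also known in high-dimensional regression \cite{CM}, by unrelated methods. The semidefinite relaxation of $K$-means succeeds at a separation independent of $K$ \cite{ABCKVW}, but it takes $K$ as an input and is not of the form \eqref{e.J}.

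We do not know whether the rate in \eqref{e.rate} is optimal. Our results also concern exact clustering only: the balls that are broken may carry a small part of the mass.

\subsection{The structure of the obstruction}

Theorems~\ref{t.main} and~\ref{t.tree} follow from two propositions, one on penalties and one on configurations of balls.

A sequence of datasets $(Q_n+U_n)_{n\le N}$, indexed by infinitely many $N$ and with $Q_n\in\mcl Q$ and $|U_n|\le1$, is \emph{typical} for a model if the empirical measure of $(Q_n,U_n)$ converges weakly to the law of $(Q,U)$. Here $U$ is uniform on the unit ball and independent of $Q$. For $s\in\{\pm1\}^N$ and $v\in\R^d$, we write $sv:=(s_nv)_{n\le N}$. Let $s^*$ have $\lfloor N/2\rfloor$ positive entries. We say that a homogeneous penalty is \emph{aligned} if $\e_1$ minimizes $v\mapsto\Phi(s^*v)$ on the unit sphere. This can always be arranged by a rotation.

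Given a uniform random sign $S$ coupled with $Q$, and a map $w\colon\mcl Q\to\R^d$, we decompose
\begin{equation}\label{e.decomp}
w(Q)=\E[w(Q)]+Sv+D,\qquad v:=\E[Sw(Q)],\qquad D:=w(Q)-\E[w(Q)\mid S].
\end{equation}
The sign $S$ divides the data into two halves, and $D$ measures the variation of $w$ within each half. The first proposition says that a penalty that separates two balls must charge for this variation at a linear rate.

\begin{prop}\label{p.two}
Let $\Phi_N$ be aligned homogeneous penalties that resolve a typical sequence for $\mcl T_r$. After passing to a subsequence and multiplying each $\Phi_N$ by a positive number, there is $a\in[0,r]$ such that the following hold.
\begin{enumerate}
\item If $s^N\in\{\pm1\}^N$ and $\sum_ns^N_n=o(N)$, then $\Phi_N(s^N\e_1)\to a$.
\item Let $(Q_n)$ be the centers in a typical sequence for any ball model, let $S$ be any uniform sign coupled with $Q$, and let $w_N\colon\mcl Q\to\R^d$ converge to $w$. Then
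\[
\liminf_{N\to\infty}\Phi_N\bigl((w_N(Q_n))_{n\le N}\bigr)\ge a\,v\cdot\e_1+\frac{\E|D|}{2d+4}.
\]
\end{enumerate}
\end{prop}

On the other hand, we will see that if the representatives of the balls are $tw(q)$, up to a translation, then
\begin{equation}\label{e.G}
(w(q)-w(q'))\cdot(q-q')\ge t\,|w(q)-w(q')|^2+|w(q)-w(q')|\qquad\text{for all }q,q'\in\mcl Q .
\end{equation}
The second proposition provides a model on which this condition is very restrictive.

\begin{prop}\label{p.rigid}
Let $d\ge2$ and $r\ge2$. There are an $r$-separated model $\mcl S_r$ of either size stated in Theorem~\ref{t.main}, a uniform sign $S$ coupled with $Q$, and numbers $\ell,R>0$, such that $\E Q=0$, $\E[SQ]=\ell\e_1$, and the following holds. If $t\ge0$ and $w$ is nonconstant and satisfies \eqref{e.G}, then
\begin{equation}\label{e.rigid}
\E|D|>0,\qquad \bigl|\E[Q\cdot D]\bigr|\le3R\,\E|D|,\qquad \ell-t|v|>(6d+12)\,rR .
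\end{equation}
\end{prop}

Almost all of the mass of $\mcl S_r$ lies in two distant groups of balls, each of radius $2R$. A penalty that separates two balls tends to collapse each group to a point. The rest of the mass forms a thin skeleton with two parts. A straight chain of balls joins the two groups, and forces $\lambda$ to be large. A system of tightly wound spirals surrounds each group, and ensures that neither group can collapse unless the whole dataset does. The spirals enforce a finite version of a theorem of Kovalev \cite{Ko}, which suggested this step: in dimension at least two, a nonconstant map whose increments make a uniformly acute angle with those of the identity is quasisymmetric. We prove the estimate that we need directly.

Propositions~\ref{p.two} and~\ref{p.rigid} are proved in Sections~\ref{s.kkt} and~\ref{s.rigid}, and are combined in Section~\ref{s.proofs}.

\subsection{Weights}

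The theorems above give a reason to let the penalty depend on the data. Weighted SON penalties are common in practice, and are analyzed in \cite{STY,DMlocal,RX}. In order to keep scale invariance, Dunlap and Mourrat \cite{DM} suggested the functional
\begin{equation}\label{e.Jalpha}
y\mapsto\tfrac12\|y-x\|^2+\frac{\lambda}{2N^2}\sum_{m\ne n}|x_m-x_n|^{-\alpha}\,|y_m-y_n|,
\end{equation}
and left open the choice of $\alpha\in(0,d)$. We show that the critical exponent is $d-1$.

\begin{thm}\label{t.weights}
Let $d\ge2$.
\begin{enumerate}
\item If $\alpha>d-1$, there is $r_0=r_0(\alpha,d)$ such that \eqref{e.Jalpha} recovers every balanced $r_0$-separated model with high probability.
\item If $0\le\alpha<d-1$, then for every $r\ge2$ there is a balanced $r$-separated model that, with high probability, \eqref{e.Jalpha} does not recover for any $\lambda$.
\end{enumerate}
\end{thm}

For $\alpha>d$, the first part can be deduced from the recovery criterion of \cite{STY}. That criterion involves the total weight leaving a cluster, and gives no bound uniform in the number of balls when $\alpha\le d$. We prove Theorem~\ref{t.weights} in Section~\ref{s.weights}. We do not treat the case $\alpha=d-1$.

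\section{Examples}\label{s.examples}

We will repeatedly use the KKT conditions for a homogeneous penalty. By the usual description of the subdifferential of a sublinear function, $y$ minimizes \eqref{e.J} if and only if the residual $z:=x-y$ satisfies
\begin{equation}\label{e.KKT}
\la z,w\ra\le\lambda\Phi(w)\quad\text{for all }w\in(\R^d)^N,\qquad \la z,y\ra=\lambda\Phi(y).
\end{equation}

\begin{prop}[The line]
If $d=1$ and $r>1$, the SON penalty recovers every balanced $r$-separated model with high probability.
\end{prop}

\begin{proof}
By \cite[Theorems~1.7 and~1.10]{DM}, it suffices to find an open interval of values of $\lambda$ for which each ball on its own forms one cluster, while the centers, weighted by the masses of the balls, have distinct representatives. Let the centers be $q_1<\cdots<q_K$. The first property holds for $\lambda>K$, by \cite[Proposition~2.2]{DM} and scaling. For $\lambda<Kr$, the numbers $q_i-\lambda(2i-K-1)/K$ are strictly increasing and satisfy the first-order conditions, which gives the second property.
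\end{proof}

The next example is an atomic norm in the sense of \cite{CRPW}. For $2\le K\le N$, let $\mcl A_K$ be the set of $w\in(\R^d)^N$ that have at most $K$ distinct entries and lie within distance $1$ of the constant vectors. Let $\Phi^{(K)}$ be the gauge of the convex hull of $\mcl A_K$. This is a homogeneous penalty, and a norm modulo constants. Fix $T>2$ such that $2\Phi^{(J)}<T\Phi^{(K)}$ on nonconstant vectors, for all $J$ and $K$, and set
\[
\Psi_\eps:=\max_{2\le K\le N}T^K\bigl(\Phi^{(K)}-\eps T^K\bigr).
\]

\begin{prop}[$K$-means]\label{p.kmeans}
Suppose that a unique partition $\Pi$ with at most $K$ blocks minimizes the $K$-means cost of $x$. Then $\Phi^{(K)}$ produces the partition $\Pi$ for some $\lambda$. So does $\Psi_\eps$, for all sufficiently small $\eps>0$.
\end{prop}

\begin{proof}
We may assume that $\sum_nx_n=0$. Let $P_\Pi$ be the orthogonal projection that averages over the blocks of $\Pi$. Then $\Pi$ is the unique maximizer of $\|P_\Pi x\|$, and in particular its blocks have distinct means. For small $t>0$, put $y:=tP_\Pi x$ and $z:=x-y$. By continuity, $\Pi$ also maximizes $\|P_\Pi z\|$; call the maximum $\lambda$. We have $\la z,w\ra\le\lambda$ on $\mcl A_K$, and $\la z,y\ra=\lambda\|y\|\ge\lambda\Phi^{(K)}(y)$. This gives \eqref{e.KKT}.

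For small $\eps$, we can choose $t$ so that $\Phi^{(K)}(y)=2\eps T^K$. Then $\Phi^{(J)}(y)<\eps T^{K+1}$ for all $J$, so the $K$-th term in the definition of $\Psi_\eps$ is strictly the largest near $y$. Hence $y$ is also the minimizer for $\Psi_\eps$, with parameter $\lambda T^{-K}$.
\end{proof}

\section{Consequences of the KKT conditions}\label{s.kkt}

We write $\sgn(\xi):=\xi/|\xi|$, with $\sgn(0):=0$. Let $\Phi$ be a homogeneous penalty. Averaging over permutations shows that $\Phi\ge0$. Testing \eqref{e.KKT} with constant vectors, and with the vector obtained by exchanging two entries of $y$, gives
\begin{equation}\label{e.mono}
\sum_nz_n=0,\qquad (z_m-z_n)\cdot(y_m-y_n)\ge0 .
\end{equation}
For the SON penalty, related monotonicity properties appear in \cite{DM,NM}. When each ball is fused, \eqref{e.mono} improves as follows.

\begin{lem}\label{l.gap}
Suppose that homogeneous penalties $\Phi_N$ resolve a typical sequence, with minimizers $y_n=u_N(Q_n)$. For $N$ large, $u_N$ satisfies \eqref{e.G} with $t=1$.
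\end{lem}

\begin{proof}
By typicality and the compactness of the sphere, for $N$ large, for every center $q$ and every unit vector $f$ there is an $n$ with $Q_n=q$ and $U_n\cdot f\ge\frac12$. Suppose that $u_N(q)\ne u_N(q')$, and let $f:=\sgn(u_N(q)-u_N(q'))$. Choose $m,n$ with $Q_m=q$, $U_m\cdot f\le-\frac12$, $Q_n=q'$ and $U_n\cdot f\ge\frac12$. By \eqref{e.mono},
\[
0\le(z_m-z_n)\cdot f\le(q-q')\cdot f-1-|u_N(q)-u_N(q')| .
\]
It remains to multiply by $|u_N(q)-u_N(q')|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.two}]
Write the data as $x_n=rs_n\e_1+U_n$. For $N$ large, the data are not constant on each ball, so the parameter at which they are resolved is positive. We rescale $\Phi_N$ so that this parameter is $1$. The minimizer is $y_n=b_N+s_nv_N$, with $v_N\ne0$.

\emph{Step 1.} We identify the residual. Lemma~\ref{l.gap} gives $|v_N|\le r$, so we may assume that $v_N\to v_\infty$. By \eqref{e.mono} and typicality, $b_N\to0$ and
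\[
\zeta_N:=\frac1N\sum_ns_nz_n=r\e_1-v_N+o(1).
\]
Let $a_N:=\Phi_N(s^*\e_1)$. By \eqref{e.KKT}, Lemma~\ref{l.signs} below, and alignment,
\[
\zeta_N\cdot v_N=\Phi_N(sv_N)\ge(1-o(1))\,a_N|v_N| .
\]
Dividing by $|v_N|$ yields $(1-o(1))a_N\le r-|v_N|+o(1)$. Along a subsequence, we therefore have $a_N\to a$ with $0\le a\le r-|v_\infty|$. Part (1) now follows from Lemma~\ref{l.signs}. Testing \eqref{e.KKT} with $s\e_1$ gives $r-v_\infty\cdot\e_1\le a$. Thus $|v_\infty|\le r-a\le v_\infty\cdot\e_1$, which forces $v_\infty=(r-a)\e_1$. We conclude that, uniformly in $n$,
\begin{equation}\label{e.residual}
z_n=as_n\e_1+U_n+o(1).
\end{equation}

\emph{Step 2.} We prove part (2). Since $\Phi_N$ is permutation invariant, we may test \eqref{e.KKT} with any rearrangement of $(w_N(Q_n))_{n\le N}$. By \eqref{e.residual} and Lemma~\ref{l.coupling} below,
\begin{equation}\label{e.coupled}
\liminf_{N\to\infty}\Phi_N\bigl((w_N(Q_n))_{n\le N}\bigr)\ge\E\bigl[(aS\e_1+\widetilde U)\cdot w(Q)\bigr]
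\end{equation}
whenever $\widetilde U$ is uniform on the unit ball and independent of $S$. Its dependence on $Q$ is ours to choose. Let
\[
G:=\tfrac12\bigl(\sgn D-\E[\sgn D\mid S]\bigr),
\]
so that $|G|\le1$ and $\E[G\mid S]=0$. Conditionally on $(S,Q)$, let $\widetilde U$ have density $\xi\mapsto1+G\cdot\xi$ with respect to the uniform law on the unit ball. Then $\widetilde U$ is uniform and independent of $S$, and $\E[\widetilde U\mid S,Q]=G/(d+2)$. Since $G$ and $D$ both have mean zero given $S$,
\[
\E[\widetilde U\cdot w(Q)]=\frac{\E[G\cdot D]}{d+2}=\frac{\E|D|}{2d+4}.
\]
Substituting this into \eqref{e.coupled} completes the proof.
\end{proof}

\section{A rigid configuration of balls}\label{s.rigid}

In this section we prove Proposition~\ref{p.rigid}. The constants $c,C\in(0,\infty)$ depend only on $d$.

\subsection{Construction of the model}

Set
\[
h:=8r,\qquad M:=\lceil8\pi h\rceil,\qquad \theta:=\frac{2\pi}M\le\frac1{4h},\qquad \rho:=\frac1{\cos\theta}.
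\]
Let $J$ be the least integer with $\rho^J\ge120dr^2$. Since $\log\rho\ge\theta^2/2$, we have $J\le Cr^2\log r$. Let $R\ge12r/\theta^2$ be a parameter, to be chosen later, and let $L:=\rho^JR$. Then
\begin{equation}\label{e.LR}
120dr^2\le L/R\le240dr^2 .
\end{equation}

We identify the plane spanned by $\e_1$ and $\e_2$ with $\mathbf C$, and define the vertices
\[
P_{j,k}:=-L+R\rho^je^{\ii k\theta},\qquad 0\le j\le J,\quad k\in\mathbf Z/M\mathbf Z .
\]
Note that $P_{J,0}=0$. Let $\Gamma_-$ be the plane graph made of the \emph{spiral edges} $[P_{j,k},P_{j+1,k+1}]$ and the \emph{axial edges} $[P_{j,0},P_{j+1,0}]$, for $0\le j<J$. Let $\Gamma_+:=-\Gamma_-$ and $\Gamma:=\Gamma_-\cup\Gamma_+$. Thus $\Gamma$ consists of two systems of $M$ spirals, which touch at the origin, together with the segment from $-(L-R)\e_1$ to $(L-R)\e_1$. The choice of $\rho$ gives
\begin{equation}\label{e.directions}
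\begin{aligned}
P_{j+1,k+1}-P_{j,k}&=\ii R\rho^j\tan\theta\;e^{\ii k\theta},\\
P_{j,k+2}-P_{j+1,k+1}&=\ii R\rho^j\tan\theta\;e^{\ii(k+2)\theta}.
\end{aligned}
\end{equation}
In words, each spiral edge moves outward, yet points within an angle $2\theta$ of a vertex on the circle that it has just left.

Every edge has length at least $R\theta^2/2\ge4r$. We cut each edge into equal pieces of length between $4r$ and $h$, and call the endpoints of the pieces \emph{skeleton centers}. By Lemma~\ref{l.graph} below, they are at mutual distances at least $4r$. The total length of $\Gamma$ is at most $2L+2ML\tan\theta/(\rho-1)\le Cr^2L$, so there are at most $CrL$ skeleton centers.

Let $B_\pm\subset\R^d$ be the closed ball of radius $2R$ around $\pm L\e_1$. We add centers in $B_-$ one at a time, each at distance at least $2r$ from all previous centers, until this is no longer possible. We then add their opposites. The resulting set $\mcl Q$ is symmetric about the origin, and its points are at least $2r$ apart. We call a center \emph{heavy} if it lies in $B_-\cup B_+$, and \emph{light} otherwise. Every light center belongs to the skeleton. By comparing volumes, $B_-$ contains at most $(3R/r)^d$ centers. Since every point of $B_-$ is within $2r$ of a center, each ball of radius $R/4$ inside $B_-$ contains at least $(R/(16r))^d$ centers.

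The law of $Q$ spreads a mass $p\in(0,\frac12]$ evenly over the light centers, and the mass $1-p$ evenly over the heavy ones. By the preceding counts,
\begin{equation}\label{e.thick}
\mathbf P(Q\in B)\ge c\qquad\text{for every ball $B\subset B_-$ of radius $R/4$}.
\end{equation}
We let $S$ be the sign of $Q\cdot\e_1$, decided by a fair coin when $Q=0$. Then $S$ is uniform and $\E Q=0$. Moreover,
\begin{equation}\label{e.spread}
|Q-SL\e_1|\le2R\ \text{ if $Q$ is heavy},\qquad |Q-SL\e_1|\le L\ \text{ if $Q$ is light}.
\end{equation}

\subsection{Propagation along the spirals}

The key estimate bounds $D$ on the skeleton by its mean, however small the mass of the light centers is.

\begin{lem}\label{l.spiral}
There is $\Lambda\in[1,\exp(Cr^2\log^2r)]$, not depending on $R$ or $p$, with the following property. If $w$ satisfies \eqref{e.G} for some $t\ge0$, then $|D|\le\Lambda\,\E|D|$ whenever $Q$ is a skeleton center.
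\end{lem}

\begin{proof}
By symmetry, it suffices to bound $|w(q)-w_-|$ for the centers $q$ on $\Gamma_-$, where $w_-:=\E[w(Q)\mid S=-1]$. Let $\omega_j:=\max_k|w(P_{j,k})-w_-|$. We will use that \eqref{e.G} implies the monotonicity property $(w(q)-w(q'))\cdot(q-q')\ge0$.

\emph{Step 1.} We show that $\omega_0\le C\,\E|D|$. Let $P=P_{0,k}$, and suppose that $g:=w(P)-w_-$ is nonzero. The ball $B$ of radius $R/4$ around $P+\frac R2\sgn g$ lies in $B_-$. For every center $q\in B$, monotonicity gives
\[
|w(q)-w_-|\ge(w(q)-w_-)\cdot\sgn(q-P)\ge g\cdot\sgn(q-P)\ge|g|/2 .
\]
The claim follows from \eqref{e.thick}.

\emph{Step 2.} Let $[P,P']$ be any edge, let $f:=\sgn(P'-P)$, and let $P=q_0,\ldots,q_I=P'$ be the centers along it. By \eqref{e.G} and the bound $|q_{i+1}-q_i|\le h$, we have $|w(q_{i+1})-w(q_i)|\le h\,(w(q_{i+1})-w(q_i))\cdot f$. Summing over $i$, we get
\begin{equation}\label{e.chain}
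V:=\sum_{i<I}|w(q_{i+1})-w(q_i)|\le h\,(w(P')-w(P))\cdot f .
\end{equation}
The constant here does not depend on the length of the edge.

\emph{Step 3.} We apply this with $P=P_{j,k}$ and $P'=P_{j+1,k+1}$. Let $P'':=P_{j,k+2}$ and $f':=\sgn(P''-P')$. By \eqref{e.directions}, we have $|f-f'|\le2\theta\le1/(2h)$, and by monotonicity, $w(P')\cdot f'\le w(P'')\cdot f'$. Since $|w(P')-w(P)|\le V$, we deduce from \eqref{e.chain} that
\[
V\le h\,(w(P')-w(P))\cdot f'+\frac V2\le h\,(w(P'')-w(P))\cdot f'+\frac V2\le2h\omega_j+\frac V2 .
\]
Hence $V\le4h\omega_j$, and $|w-w_-|\le(1+4h)\omega_j$ at every center on this edge. In particular, $\omega_{j+1}\le(1+4h)\omega_j$. On an axial edge, \eqref{e.chain} gives $V\le h(\omega_j+\omega_{j+1})$. The lemma therefore holds with $\Lambda=Ch(1+4h)^J$, and we recall that $J\le Cr^2\log r$.
\end{proof}

\subsection{Proof of Proposition~\ref{p.rigid}}

\emph{Step 1.} We choose $R$ and $p$ so that
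\begin{equation}\label{e.p}
p\le\frac R{L\Lambda}.
\end{equation}
For an unbalanced model, we take $R=12r/\theta^2\le Cr^3$ and equality in \eqref{e.p}. The number of balls is then at most $C(R/r)^d+CrL\le Cr^{3d}$. For a balanced model, $p$ is the proportion of light centers, so
\[
p\le CrL\,(r/R)^d\le Cr^{d+3}R^{1-d}.
\]
As $d\ge2$, \eqref{e.p} holds with $R=Cr^{d+5}\Lambda$ for a sufficiently large $C$. The number of balls is then at most $\exp(Cr^2\log^2r)$.

\emph{Step 2.} We prove the first two claims in \eqref{e.rigid}. If $\E|D|=0$, then $w(Q)$ is a function of $S$. Both values of $S$ occur when $Q=0$, so $w$ would be constant. Next, since $\E[D\mid S]=0$, we obtain from \eqref{e.spread}, Lemma~\ref{l.spiral} and \eqref{e.p} that
\[
\bigl|\E[Q\cdot D]\bigr|=\bigl|\E[(Q-SL\e_1)\cdot D]\bigr|\le2R\,\E|D|+pL\Lambda\,\E|D|\le3R\,\E|D| .
\]

\emph{Step 3.} We prove the last claim, with $\ell:=|\E[SQ]|$. By \eqref{e.spread} and \eqref{e.p}, we have $\E|Q-SL\e_1|\le3R$, so $\ell\ge L-3R$. By \eqref{e.G}, distinct centers satisfy
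\[
t|w(q)-w(q')|\le|q-q'|-1 .
\]
Thus $tw$ is $1$-Lipschitz, and it contracts each step along the axis by a factor of at most $1-1/h$. With $q_*:=(L-R)\e_1$, this gives $t|w(q_*)-w(-q_*)|\le2L(1-1/h)$. Therefore,
\[
t|v|\le\frac t2|w(q_*)-w(-q_*)|+\E|Q-Sq_*|\le L\Bigl(1-\frac1h\Bigr)+4R .
\]
Using \eqref{e.LR} and $d,r\ge2$, we find that
\[
\ell-t|v|\ge\frac Lh-7R\ge(15dr-7)R>(6d+12)\,rR .
\]
Finally, \eqref{e.G} and \eqref{e.rigid} are unchanged when the centers and the values of $w$ are rotated together. We may therefore rotate the model so that $\E[SQ]=\ell\e_1$. \qed

\section{Proofs of Theorems~\ref{t.main} and~\ref{t.tree}}\label{s.proofs}

Both theorems reduce to a deterministic statement. We eliminate the unknown parameter $\lambda$ by multiplying two KKT relations, as in revealed-preference tests for homogeneous utility functions \cite{Va}.

\begin{prop}\label{p.det}
No sequence of aligned homogeneous penalties $\Phi_N$, indexed by infinitely many $N$, resolves both a typical sequence for $\mcl T_r$ and a typical sequence for $\mcl S_r$.
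\end{prop}

\begin{proof}
Suppose otherwise. We normalize $\Phi_N$ and define $a\in[0,r]$ as in Proposition~\ref{p.two}. From now on, $x_n=Q_n+U_n$ denotes the typical sequence for $\mcl S_r$. It is resolved at some parameter $\lambda_N$, with minimizer $y$ and residual $z$. We write
\[
y_n=b_N+t_Nw_N(Q_n),\qquad t_N>0,\quad w_N(0)=0,\quad \max_{q\in\mcl Q}|w_N(q)|=1 .
\]
By Lemma~\ref{l.gap}, $w_N$ satisfies \eqref{e.G} with $t=t_N$, and in particular $t_N$ is bounded. Along a subsequence, $t_N\to t\ge0$ and $w_N\to w$. The limit $w$ is nonconstant and satisfies \eqref{e.G}, so \eqref{e.rigid} holds.

By Lemma~\ref{l.coupling}, we can choose signs $s_n$ so that the empirical measure of $(s_n,Q_n,U_n)$ converges to the law of $(S,Q,U)$, with $U$ independent of $(S,Q)$. Let $W_N:=(w_N(Q_n))_{n\le N}$. By \eqref{e.KKT}, we have $\la z,s\e_1\ra\le\lambda_N\Phi_N(s\e_1)$ and $\la z,W_N\ra=\lambda_N\Phi_N(W_N)$. Since $\Phi_N\ge0$, it follows that
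\begin{equation}\label{e.cycle}
\la z,s\e_1\ra\,\Phi_N(W_N)\le\Phi_N(s\e_1)\,\la z,W_N\ra .
\end{equation}

We now compute the limits of the two scalar products. Since $\sum_nz_n=0$ and $\E Q=0$, we have $b_N\to-t\,\E[w(Q)]$. In the notation of \eqref{e.decomp}, the limiting residual is thus $Q+U-t(Sv+D)$. Writing $v_1:=v\cdot\e_1$, we obtain
\[
\la z,s\e_1\ra\to\zeta:=\ell-tv_1>(6d+12)\,rR
\]
and
\[
\la z,W_N\ra\to\ell v_1+\E[Q\cdot D]-t|v|^2-t\,\E|D|^2\le\zeta v_1+3R\,\E|D| .
\]
Passing to the limit in \eqref{e.cycle} with the help of Proposition~\ref{p.two}, we get
\[
\zeta\Bigl(av_1+\frac{\E|D|}{2d+4}\Bigr)\le a\bigl(\zeta v_1+3R\,\E|D|\bigr).
\]
The terms containing $v_1$ cancel. Since $\E|D|>0$ and $a\le r$, we conclude that $\zeta\le(6d+12)\,rR$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
If \eqref{e.main} fails, then there are $\eta>0$ and, for infinitely many $N$, a homogeneous penalty $\Phi_N$ for which both probabilities are at least $\eta$ for every $O$. After composing $\Phi_N$ with a rotation, we may assume that it is aligned. By the law of large numbers, the empirical measures of samples from $\mcl T_r$ and $\mcl S_r$ converge in probability. For each of the two models, we can therefore pick resolved samples that form a typical sequence. This contradicts Proposition~\ref{p.det}.
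\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.tree}]
If the theorem fails, the same argument gives agglomerative, $\mathrm O(d)$-invariant penalties $\Phi_N$ that resolve typical sequences for both models. Fix $N$, let $y$ and $y'$ be the two minimizers, and set
\[
\tau:=\min\{\Phi_N(y),\Phi_N(y')\}>\Phi_N(0).
\]
The value of $\Phi_N$ at the minimizer of \eqref{e.J} is continuous in $\lambda$, and tends to $\Phi_N(0)$ as $\lambda\to\infty$. By increasing one of the two parameters, we can thus arrange that $\Phi_N(y)=\Phi_N(y')=\tau$. Both minimizers are still nonconstant. By the agglomeration property, they are still constant on each ball.

Let $\Psi_N$ be the gauge of the convex set $\{\Phi_N\le\tau\}$, which is a neighborhood of the origin. It is a homogeneous penalty, it is aligned because it is $\mathrm O(d)$-invariant, and $\Psi_N(y)=1$. The optimality of $y$ shows that its residual $z$ satisfies $\la z,w-y\ra\le0$ whenever $\Phi_N(w)\le\tau$. Hence $\la z,y\ra\ge0$, and $\la z,w\ra\le\la z,y\ra\Psi_N(w)$ for all $w$, with equality at $w=y$. By \eqref{e.KKT}, $y$ is a minimizer for $\Psi_N$. The same holds for $y'$. The penalties $\Psi_N$ thus contradict Proposition~\ref{p.det}.
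\end{proof}

\section{Power-law weights}\label{s.weights}

In this section we prove Theorem~\ref{t.weights}. The constants $c,C$ now depend on $\alpha$ and $d$. Let $q_1,\ldots,q_K$ be the centers of a balanced $r$-separated model with $r\ge2$. We put $d_{ij}:=|q_i-q_j|$ and $A_i:=\{n:Q_n=q_i\}$. With high probability, the datapoints are distinct and $N/(2K)\le|A_i|\le2N/K$ for all $i$, and we work on this event.

A vector $y$ minimizes \eqref{e.Jalpha} if and only if
\begin{equation}\label{e.KKTalpha}
x_n-y_n=\frac\lambda N\sum_{m\ne n}|x_n-x_m|^{-\alpha}g_{nm}
\end{equation}
for some vectors $g_{nm}=-g_{mn}$ of norm at most $1$, with $g_{nm}=\sgn(y_n-y_m)$ whenever $y_n\ne y_m$. Given distinct points $u_1,\ldots,u_K$ and $\xi$ with $|\xi-q_i|\le1$, we write
\[
F_i(\xi):=\frac\lambda N\sum_{j\ne i}\sum_{m\in A_j}|\xi-x_m|^{-\alpha}\sgn(u_i-u_j).
\]
By the mean value theorem, if $\xi$ and $\xi'$ both lie in the $i$-th ball, then
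\begin{equation}\label{e.osc}
|F_i(\xi)-F_i(\xi')|\le\frac{C\lambda}K\sum_{j\ne i}d_{ij}^{-\alpha-1}.
\end{equation}

\begin{proof}[Proof of part (1)]
We take $\lambda:=6\cdot2^\alpha K$. Since $\alpha+1>d$, a packing argument gives $\sum_{j\ne i}d_{ij}^{-\alpha-1}\le Cr^{-\alpha-1}$. Consider the closed convex set
\[
\mcl U:=\bigl\{u\in(\R^d)^K:\ |(u_i-u_k)-(q_i-q_k)|\le d_{ik}/2\ \text{ for all }i,k\bigr\}.
\]

\emph{Step 1.} We show that if $u\in\mcl U$, $i\ne k$, and $\xi,\xi'$ lie in the $i$-th and $k$-th balls respectively, then
\begin{equation}\label{e.lip}
|F_i(\xi)-F_k(\xi')|\le Cr^{-\alpha-1}d_{ik}.
\end{equation}
If $d_{ij}\le2d_{ik}$, then $d_{kj}\le3d_{ik}$. The contribution of $j\ne i$ to $F_i(\xi)$ is then at most $Cd_{ij}^{-\alpha}\le Cd_{ik}d_{ij}^{-\alpha-1}$, and that of $j\ne k$ to $F_k(\xi')$ is at most $Cd_{ik}d_{kj}^{-\alpha-1}$.

If $d_{ij}>2d_{ik}$, then $d_{ij}$ and $d_{kj}$ agree within a factor of $2$. The weights in the two sums differ by at most $Cd_{ik}d_{ij}^{-\alpha-1}$, and
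\[
|\sgn(u_i-u_j)-\sgn(u_k-u_j)|\le\frac{2|u_i-u_k|}{|u_i-u_j|}\le\frac{6d_{ik}}{d_{ij}}.
\]
The two contributions of $j$ therefore differ by at most $Cd_{ik}d_{ij}^{-\alpha-1}$. Summing over $j$ gives \eqref{e.lip}.

\emph{Step 2.} We fix $r=r_0\ge4$ so large that the right sides of \eqref{e.osc} and \eqref{e.lip} are at most $1$ and $d_{ik}/4$ respectively. For $u\in\mcl U$, let
\[
T(u)_i:=\frac1{|A_i|}\sum_{n\in A_i}\bigl(x_n-F_i(x_n)\bigr).
\]
Since $2+d_{ik}/4\le d_{ik}/2$, the map $T$ sends $\mcl U$ to itself. It is continuous and has bounded range, so by Brouwer's theorem it has a fixed point $u$. The entries of $u$ are distinct.

We set $y_n:=u_i$ for $n\in A_i$, and construct the multipliers inside each ball as in \cite{STY}. The vectors $\eta_n:=x_n-u_i-F_i(x_n)$ sum to zero over $A_i$, and $|\eta_n-\eta_m|\le3$ for $m,n\in A_i$. Hence
\[
g_{nm}:=\frac N{\lambda|A_i|}\,|x_n-x_m|^\alpha(\eta_n-\eta_m)
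\]
has norm at most $1$, and with this choice \eqref{e.KKTalpha} holds.
\end{proof}

\begin{proof}[Proof of part (2)]
Let $M$ be a large integer and $K:=M^d+1$. We take $q_2,\ldots,q_K$ to be the points of the grid $2r\{1,\ldots,M\}^d$. We place $q_1$ at distance at least $2r$ from the grid, and so far away that $\sum_{j\ne1}d_{1j}^{-\alpha-1}\le1$. Suppose that the sample is recovered at some $\lambda$.

We first take the scalar product of \eqref{e.KKTalpha} with $x_n-\bar x$, where $\bar x$ is the mean of the data over $A_1$, and sum over $n\in A_1$. By antisymmetry and \eqref{e.osc},
\[
\sum_{n\in A_1}|x_n-\bar x|^2\le\frac\lambda{2N}\sum_{\substack{m,n\in A_1\\ m\ne n}}|x_m-x_n|^{1-\alpha}+\frac{C\lambda}K|A_1| .
\]
By the law of large numbers for $U$-statistics, with high probability the left side is at least $c|A_1|$ and the double sum is at most $C|A_1|^2$. On this event, which does not depend on $\lambda$, we obtain $\lambda\ge cK$.

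Now let $A$ be the complement of $A_1$, so that $|A|\ge N/2$. The datapoints indexed by $A$ are at mutual distances at most $\delta:=2\sqrt d\,rM$. Let $\bar y$ be the mean of $y$ over $A$, and let $Y:=\sum_{n\in A}|y_n-\bar y|$, which is positive. We take the scalar product of \eqref{e.KKTalpha} with $y_n-\bar y$ and sum over $n\in A$. The left side is at most $\delta Y$, and the weights between $A$ and $A_1$ are at most $1$. Therefore,
\[
\delta Y\ge\frac{\lambda\delta^{-\alpha}}{2N}\sum_{m,n\in A}|y_m-y_n|-\frac{2\lambda}KY\ge\lambda\Bigl(\frac{\delta^{-\alpha}}4-\frac2K\Bigr)Y .
\]
For $M$ large, we have $2/K\le\delta^{-\alpha}/8$, and so $\delta^{1+\alpha}\ge cM^d$. Since $1+\alpha<d$, this is false for $M$ sufficiently large.
\end{proof}

\section{Technical lemmas}

We conclude with three elementary facts that were used above.

\begin{lem}\label{l.signs}
Let $\Phi$ be a homogeneous penalty, and let $s,s'\in\{\pm1\}^N$ have $k$ and $l$ positive entries respectively, with $0<k\le l<N$. For every $v\in\R^d$,
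\[
\frac kl\,\Phi(s'v)\le\Phi(sv)\le\frac{N-k}{N-l}\,\Phi(s'v).
\]
\end{lem}

\begin{proof}
By invariance, $\Phi(sv)=\Phi(2v\mathbf 1_A)$ for every set $A$ of $k$ indices. If $|B|=l$, then the average of $\mathbf 1_A$ over the subsets $A\subset B$ of size $k$ is $\frac kl\mathbf 1_B$. Convexity and homogeneity give the first inequality. The second is the first applied to $-s'$, $-s$ and $-v$.
\end{proof}

\begin{lem}\label{l.coupling}
For each $N$, let $(\xi_n)_{n\le N}$ take values in a fixed compact metric space, and let $(\iota_n)_{n\le N}$ take values in a fixed finite set. Suppose that their empirical measures converge weakly to $\nu$ and $\pi$. For every coupling $\gamma$ of $\nu$ and $\pi$, there are permutations $\sigma_N$ such that the empirical measure of $(\xi_n,\iota_{\sigma_N(n)})$ converges weakly to $\gamma$.
\end{lem}

\begin{proof}
Partition the compact space into finitely many sets of diameter at most $\eps$ with $\nu$-null boundaries. For each such set $A$ and each label $\iota$, match $N\gamma(A\times\{\iota\})-o(N)$ indices having $\xi_n\in A$ with as many indices carrying the label $\iota$. The convergence of the marginals allows this to be done without using any index twice. Match the remaining $o(N)$ indices arbitrarily, and let $\eps$ tend to zero sufficiently slowly with $N$.
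\end{proof}

\begin{lem}\label{l.graph}
Two distinct edges of the graph $\Gamma$ of Section~\ref{s.rigid} either share an endpoint, at which they form an angle of at least $\pi/3$, or are at distance at least $R\theta^2/3$.
\end{lem}

\begin{proof}
The edges leaving a vertex $P_{j,k}\ne0$ have directions among $\ii e^{\ii k\theta}$, $-\ii e^{\ii(k-1)\theta}$ and, if $k=0$, also $\pm1$. Those leaving the origin have directions $\pm\ii e^{-\ii\theta}$ and $\pm1$. All angles are thus at least $\pi/2-\theta\ge\pi/3$.

Let $\delta:=R(1-\cos\theta)\ge R\theta^2/3$. We describe $\Gamma_-$ in the complex coordinate $\xi$ centered at $-L$. The edge $[P_{j,k},P_{j+1,k+1}]$ is the intersection of the sector $\Sigma_k:=\{k\theta\le\arg\xi\le(k+1)\theta\}$ with the line $\operatorname{Re}(\xi e^{-\ii k\theta})=R\rho^j$. The axial edges lie on the ray $\arg\xi=0$. Hence edges meet only at common endpoints.

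The vertex $P_{j,k}$ is at distance at least $R\sin\theta\ge\delta$ from all sectors other than $\Sigma_{k-1}$ and $\Sigma_k$, and also from the ray $\arg\xi=0$ unless $k=0$. The linear forms attached to these two sectors take the values $R\rho^{j-1}$ and $R\rho^j$ at $P_{j,k}$, and the numbers $R\rho^i$ with $i\ge-1$ are at least $\delta$ apart. So each vertex of $\Gamma_-$ is at distance at least $\delta$ from each edge of $\Gamma_-$ that does not contain it.

Every nonzero vertex of $\Gamma_-$ has first coordinate at most $-L(1-\cos\theta)\le-\delta$, so both conclusions extend to $\Gamma$. Finally, the distance between two disjoint segments in the plane is attained at an endpoint of one of them.
\end{proof}

\end{document}
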